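\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathbb F}
\newcommand{\W}{\mathcal W}
\newcommand{\w}{\mathbf w}
\newcommand{\A}{\tilde{\mathbf A}}
\newcommand{\one}{\mathbf 1}
\newcommand{\Gap}{\mathrm{Gap}}
\DeclareMathOperator{\Var}{Var}

\title{The Sharp Uniform Generalization Gap of Graph Convolutional Networks
with H\"older Smooth Activations}
\author{Claude}
\date{Autonomous unpublished manuscript}

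\begin{document}
\maketitle

\begin{abstract}
Graph convolutional networks (GCNs) often have more parameters than labels. Tang
and Liu (2023) bounded their transductive generalization gap on a ball around the
initialization, for activations with an $\alpha$-H\"older derivative, and asked
for a dimension-independent bound and a matching lower bound. In this paper, we
determine the worst-case gap on that ball, up to subpolynomial factors, at every
fixed depth. With $m$ labels, width $h$, degree ratio $\kappa\le h\le m$ and at
least three layers, it is $\sqrt{h/m}\,(\kappa/h)^{\beta}$, where
$\beta=\frac12\min\{1,2\alpha+\alpha^2\}$. The upper bound holds for every graph
and every spectrally bounded initialization. The lower bound uses Tang and Liu's
own activation. In particular, on regular graphs the rate $m^{-1/2}$ holds with
polylogarithmic dependence on the dimension if and only if $\alpha\ge\sqrt2-1$.
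With two layers, the rate is $m^{-1/2}$ for all $\alpha$, $h$ and $\kappa$.
\end{abstract}

\section{Introduction}

GCNs \citep{kipf} are a standard tool for classifying the nodes of a graph from a
few labels. Their training is transductive: the graph and all features are
visible, and the labeled nodes are drawn without replacement \citep{elyaniv}. A
theory for this setting should explain how the gap between training and test
error depends on the size of the network, on its activation and on the graph.

\citet{tang} gave a bound that involves all three. They assume that the weights
have bounded spectral norm and that the activation is $\alpha$-H\"older smooth.
They prove uniform convergence on a Euclidean ball around the initialization, and
then estimate how far stochastic gradient descent (SGD) travels. Three questions
remain. First, their bound contains the square root of the number of parameters.
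They pose its removal, together with a matching lower bound, as an open problem.
Second, their rates depend on $\alpha$ only through the number of iterations, so
it is unclear whether smoothness affects the number of labels needed. Third,
their bound grows with the imbalance of the degrees, and it is unclear whether
the gap does.

We answer the three questions with one formula. We first prove an upper bound for
GCNs of any fixed depth, in which smoothness reduces the power of the width. Next,
we construct GCNs that attain this bound for every width, number of labels, degree
ratio and H\"older exponent. The results show that the power of the width
disappears at $\alpha=\sqrt2-1$ and not before, and that nodes of high degree
cancel the benefit of smoothness. Both effects begin at three layers. For the
modified ReLU suggested by Tang and Liu, which has $\alpha=0.1$, the worst-case
gap of a wide GCN on a regular graph decays like $m^{-0.105}$.

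\section{Related Work}

\subsection{Generalization Analysis of GNNs}

\textbf{Graph classification.} \citet{liao} give PAC-Bayesian bounds that depend
polynomially on the width and on the maximum degree. Their samples are
independent graphs, whereas ours are nodes of one graph.

\textbf{Node classification.} \citet{verma} and \citet{cong} use stability, and
\citet{esser} use transductive Rademacher complexity. \citet{mart} avoid degree
factors by working in the graph Fourier domain. Their bound for nonlinear networks
controls the weights only in spectral norm, and it need not tend to zero for
features of unit norm. The closest work is \citet{tang}, whose setting we keep.

\subsection{Capacity of Networks near Initialization}

A GCN on a graph without edges is a feedforward network. For deep networks within
bounded Frobenius distance of a spectrally bounded initialization, the bound of
\citet{bft} is of order $\sqrt{h/m}$ up to logarithms; see also \citet{dg19}.
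Following \citet{vardi}, the power of the width was removed for two layers by
\citet{dg24}, who asked about deeper networks. \citet{magen} also removed the
logarithm of the width for two layers and smooth activations. \citet{shamir}
obtains a size-independent bound at every depth around the zero initialization,
and notes that the proof does not readily extend to other initializations. To our
knowledge, our upper bound is new even for $\alpha=1$ and a graph without edges.

We borrow several ideas. Unbiased random descriptions come from \citet{dg19}, and
sampling a neuron at several precisions comes from \citet{dg24}. Sampling hidden
coordinates to estimate the action of the next matrix is also used by
\citet{shamir}. Our lower bound uses the classical line decoder of Reed--Muller
codes \citep{yekhanin}. The link between local decoding and large Rademacher
averages appears in \citet{bnr} and \citet{bdg}. The new steps are a decomposition
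of each layer that controls its Taylor remainder exactly, and a GCN that attains
this remainder.

\section{Preliminaries}

\subsection{Notations}

Consider an undirected graph on the nodes $[n]$, with adjacency matrix
$\mathbf A$ and degree matrix $\mathbf D$. Put
$\A=(\mathbf D+\mathbf I)^{-1/2}(\mathbf A+\mathbf I)(\mathbf D+\mathbf I)^{-1/2}$.
The \emph{degree ratio} is $(\deg_{\max}+1)/(\deg_{\min}+1)$, and $\kappa$ denotes
an upper bound on it. Node $i$ has a feature $\mathbf x_i$, which is row $i$ of
$\mathbf X$, and a label in a finite set $\mathcal Y$. A GCN with $L\ge2$ layers
computes
\[
 \mathbf Z_1=\A\mathbf X\mathbf W_1^\top,\qquad
 \mathbf Z_l=\A\,\sigma(\mathbf Z_{l-1})\mathbf W_l^\top\quad(2\le l\le L).
\]
The loss $\ell(\w;i)$ is the cross-entropy of the logits in row $i$ of
$\mathbf Z_L$. The vector $\w\in\mathbb R^D$ collects all weights, and every
hidden layer has width at most $h$. We write $\|\cdot\|$ for the Euclidean and
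spectral norms, and $t_+=\max\{t,0\}$.

The training set $S$ is a uniformly random set of $m$ nodes, and the other
$u=n-m\ge m$ nodes form the test set. The average losses on these sets are
$R_m(\w)$ and $R_u(\w)$. The initialization $\w^{(1)}$ is fixed before $S$ is
drawn, and
\[
 \W=\{\w:\|\w-\w^{(1)}\|\le r\},\qquad
 \Gap=\sup_{\w\in\W}|R_u(\w)-R_m(\w)|.
\]

\subsection{Assumptions}

\begin{assumption}\label{as:norm}
$\|\mathbf x_i\|\le c_X$ for all $i$, and $\|\mathbf W_l^{(1)}\|\le c_W$ for all $l$.
\end{assumption}

\begin{assumption}\label{as:act}
$\sigma(0)=0$, $|\sigma'|\le1$, and $|\sigma'(t)-\sigma'(t')|\le P|t-t'|^\alpha$
for all real $t,t'$, where $\alpha\in(0,1]$.
\end{assumption}

\begin{remark}
The modified ReLU of \citet{tang} is the function $\sigma_q$ with $\sigma_q(0)=0$
and $\sigma_q'(t)=\min\{1,q\,t_+^{q-1}\}$, where $q\in(1,2]$. It satisfies
Assumption~\ref{as:act} with $\alpha=q-1$ and $P=2$, and $\sigma_q(t)=t_+^q$ for
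$t\le1/3$. We state the H\"older condition for scalars, so $P$ does not depend on
the width.
\end{remark}

\section{Theoretical Results}

Section~\ref{sec:gen} gives the upper and lower bounds, and Section~\ref{sec:case}
applies them to particular networks and graphs. All proofs are in the Appendix.
For an integer $k\ge1$, let $h_k=\min\{h,k\}$ and
\begin{equation}\label{eq:rate}
 \Gamma(k)=\sqrt{\frac{h_k}{k}}\,\min\Big\{1,\frac{\kappa}{h_k}\Big\}^{\beta},
 \qquad \beta=\frac12\min\{1,\,2\alpha+\alpha^2\}.
\end{equation}
We put $\Lambda=2+c_X+c_W+r+P+\log(nD)$. The letter $C$ denotes constants that
depend only on $L$.

\subsection{General Results for Transductive GCNs}\label{sec:gen}

We begin with a covering estimate. Let $g_l=\A^l\one$, a vector with positive
entries, and let $z_l(i)$ be row $i$ of $\mathbf Z_l$ divided by $g_l(i)$.

\begin{proposition}\label{pr:cover}
Suppose Assumptions~\ref{as:norm} and~\ref{as:act} hold. For every $k\ge1$, the
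set of arrays $\{z_L:\w\in\W\}$ has a cover in the entrywise maximum norm of
radius $\Lambda^C\Gamma(k)$ and cardinality at most $\exp(\Lambda^Ck)$. If $L=2$,
the radius can be taken to be $\Lambda^Ck^{-1/2}$.
\end{proposition}

The first main result follows by chaining.

\begin{theorem}\label{th:upper}
Suppose Assumptions~\ref{as:norm} and~\ref{as:act} hold.
\begin{itemize}
\item[(a)] $\E\,\Gap\le\Lambda^C\,\Gamma(m)$.
\item[(b)] For $\delta\in(0,1)$, with probability at least $1-\delta$,
$\Gap\le\Lambda^C\big(\Gamma(m)+\sqrt{\kappa\log(1/\delta)/m}\big)$.
\item[(c)] If $L=2$, both bounds hold with $m^{-1/2}$ in place of $\Gamma(m)$.
\end{itemize}
\end{theorem}

\begin{remark}
The corresponding estimate in the proof of Theorem~4.3 of \citet{tang} is of order
$L_{\mathcal F}\,r\sqrt D\,n^{3/2}/(mu)$, where $L_{\mathcal F}$ is a Lipschitz
constant of the loss. In Theorem~\ref{th:upper}, the input dimension, the number
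of classes and the number of test nodes enter only through logarithms. So does the
width, once $\alpha\ge\sqrt2-1$.
\end{remark}

The bound applies to SGD without projection, that is, to
$\w^{(t+1)}=\w^{(t)}-\eta_t\nabla\ell(\w^{(t)};j_t)$ with $j_t$ uniform in $S$.

\begin{corollary}\label{co:sgd}
Suppose Assumptions~\ref{as:norm} and~\ref{as:act} hold, $0\le\eta_t\le1/t$, and
the weight matrices of all iterates have spectral norm at most $c_W$. Let
$\Lambda_0=2+c_X+c_W+P+\log(nDT)$. With probability at least $1-\delta$,
\[
 |R_u(\w^{(T+1)})-R_m(\w^{(T+1)})|\le(\Lambda_0/\delta)^C\,\Gamma(m).
\]
\end{corollary}

\begin{remark}
At a fixed confidence level, this replaces the factor $T^{1/2-\alpha}$ that
\citet{tang} obtain for $\alpha<1/2$ by a power of $\log T$. Their dependence on
$\delta$ is better.
\end{remark}

The second main result shows that no exponent in \eqref{eq:rate} can be improved.

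\begin{theorem}\label{th:lower}
Fix $L\ge3$, $q\in(1,2]$ and $\varepsilon>0$, and let $\sigma=\sigma_q$ and
$\alpha=q-1$. There is $c>0$ with the following property. For all positive
integers $m,h,\kappa$, there are a graph with $2m\le n\le2m^4$ nodes and degree
ratio at most $\kappa$, features, binary labels, and an initialization with input
dimension and hidden widths at most $h_m$, such that $c_X=2$, $c_W=r=1$ and
\[
 \E\,\Gap\ge c\,h_m^{-\varepsilon}\,\Gamma(m).
\]
\end{theorem}

\begin{remark}
These examples have $\Lambda=O(\log(2m))$, so the two theorems match up to a factor
$m^{o(1)}$. The exponent can be read from the construction with $\kappa=1$. A
codeword of length about $h$ is stored in the first layer, with entries of size
$h^{-1/2}$. One activation layer translates the codeword by an amount determined
by the node, and a second evaluates parity checks. Each raises the size of the
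entries to the power $q$. The output thus has size about
$h^{1/2}h^{-q^2/2}$, and about $h$ of its signs can be chosen freely. This exceeds
$h^{-1/2}$ exactly when $q<\sqrt2$. Theorem~\ref{th:upper} shows that neither more
layers nor another activation of the same smoothness can do better.
\end{remark}

The slow rate also applies to the difference between the test error and the
minimal training error, which is the quantity in Corollary~4.9 of \citet{tang}.

\begin{corollary}\label{co:any}
In Theorem~\ref{th:lower}, let $q\le\sqrt2$ and $\kappa\le m=h$. The graph,
features and initialization can be chosen so that the following holds. For every
randomized rule that computes weights $\hat\w$ from the graph, the features and the
training labels, some labeling satisfies
\[
 \E\Big[R_u(\hat\w)-\min_{\w\in\W}R_m(\w)\Big]\ge c\,m^{-\varepsilon}(\kappa/m)^{\beta}.
\]
\end{corollary}

\begin{remark}
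For any algorithm, SGD included, the sum of the generalization gap and the
optimization error is therefore at least this large in the worst case. For a rule
that minimizes the training error over $\W$, it is all generalization gap. We do
not impose the gradient dominance condition of \citet{tang}.
\end{remark}

\subsection{Case Studies}\label{sec:case}

Table~\ref{tab} lists the regimes of \eqref{eq:rate}.

\begin{table}[h]
\centering
\caption{Worst-case expected gap for $L\ge3$ and $\kappa\le m$, up to $m^{o(1)}$,
when the norms are fixed and $n,D$ are polynomial in $m$.}\label{tab}
\smallskip
\begin{tabular}{lccc}
\toprule
 & $h\le\kappa$ & $\kappa\le h\le m$ & $h\ge m$\\
\midrule
$\alpha<\sqrt2-1$ & $\sqrt{h/m}$ & $\sqrt{h/m}\,(\kappa/h)^{\alpha+\alpha^2/2}$
 & $(\kappa/m)^{\alpha+\alpha^2/2}$\\
$\alpha\ge\sqrt2-1$ & $\sqrt{h/m}$ & $\sqrt{\kappa/m}$ & $\sqrt{\kappa/m}$\\
\bottomrule
\end{tabular}
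\end{table}

\textbf{Two-layer GCN.} Here \citet{tang} obtain
$L_{\mathcal F}=2c_Xc_W\|\A\|_\infty^2$, which can be of order $\kappa$. By
Theorem~\ref{th:upper}(c), the expected gap needs neither this factor nor a power
of the dimension. The width-one example in Appendix~\ref{sec:lowerproof} shows
that $m^{-1/2}$ is necessary.

\textbf{Deep GCN on a regular graph.} For $\sigma_q$ and $h\le m$, the factor
$\sqrt D$ can be lowered to $h^{(2-q^2)_+/2}$, up to logarithms, and to no smaller
power. For the suggested value $q=1.1$, this is $h^{0.395}$. The choice $q=\sqrt2$
is the smallest one for which the power vanishes.

\textbf{Deep GCN with hubs.} Symmetric normalization can enlarge the features of a
hub by a factor of order $\sqrt\kappa$. At this scale a smooth activation behaves
like a ReLU. When $\kappa\ge h_m$, the rate is $\sqrt{h_m/m}$ for every $\alpha$.
The dependence on the degrees predicted by \citet{tang} is therefore real from
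three layers on. Its exponent is $\beta$ and does not grow with the depth.

\section{Discussion and Conclusion}

We have determined the exponents of the width, the degree ratio and the number of
labels in the uniform generalization gap of fixed-depth GCNs near their
initialization. They change at the smoothness $\alpha=\sqrt2-1$.

The analysis has three limitations. (1) The lower bounds concern the whole ball
and the minimizers of the training error, at a worst-case initialization. We do
not show that SGD reaches the weights that we construct. (2) The upper bound keeps
a power of $\log(nD)$, and we do not optimize the dependence on the depth or on the
norms. (3) The constant in Theorem~\ref{th:lower} deteriorates as
$\varepsilon\to0$. The results identify asymptotic exponents, and we make no
empirical claim about benchmark graphs.

\appendix

\section{Notations and Lemmas}

\subsection{Lemmas for the Upper Bound}

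We write $A\lesssim B$ for $A\le\Lambda^CB$, and \emph{few} means $\lesssim1$ many.
The lemmas are iterated at most $L$ times, so $C$ depends only on $L$. Since
$\Gamma$ is nondecreasing in $h$, we may assume $h\le D$. Fix $k\ge1$ and put
\[
 \tau_0=k^{-1/2},\quad \mu_0=h_k^{-1/2},\quad \zeta=\tau_0/\mu_0\le1,\quad
 \theta=\min\{1,\sqrt\kappa\mu_0\},\quad \omega(t)=\min\{1,\sqrt\kappa\,t\}^\alpha.
\]
Then $\Gamma:=\Gamma(k)=\zeta\theta^{2\beta}$. The function $\omega$ is
nondecreasing and $\omega(t)/t$ is nonincreasing. Checking $\theta=1$ and
$\theta<1$ separately gives
\begin{equation}\label{eq:basic}
 \tau_0\le\zeta\theta\le\Gamma,\qquad
 \omega(\tau_0)\le\omega(\mu_0)=\theta^\alpha,\qquad
 \omega(\tau_0\theta^\alpha)\le\theta^{\alpha+\alpha^2}.
\end{equation}
Call a pair $(a,b)$ of positive numbers \emph{admissible} if
$a\le\zeta\theta^\alpha$, $b\le\tau_0$ and $a\,\omega(b)\le\Gamma$.

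\begin{lemma}\label{le:adm}
The pair $(\zeta\theta^{2\alpha},\tau_0)$ is admissible. So is
$(\omega(\mu)\tau_0/\mu,\ \omega(\mu)\tau_0)$ for every $\mu\ge\mu_0$.
\end{lemma}

\begin{proof}
For the first pair, $a\omega(b)\le\zeta\theta^{3\alpha}\le\Gamma$. For the second,
$b\le\tau_0$ and $a\le\omega(\mu_0)\tau_0/\mu_0=\zeta\theta^\alpha$, which suffices
if $\theta=1$. If $\theta<1$, put $x=\sqrt\kappa\mu\ge\theta$. Then
$\tau_0/\mu=\zeta\theta/x$ and $\omega(b)\le(\theta\omega(\mu))^\alpha$, so
\[
 a\,\omega(b)\le\zeta\theta^{1+\alpha}\,\frac{\min\{1,x\}^{\alpha+\alpha^2}}{x}
 \le\zeta\max\{\theta^{2\alpha+\alpha^2},\theta^{1+\alpha}\}\le\Gamma,
\]
because the fraction is largest at $x=\theta$ or at $x=1$.
\end{proof}

The next lemma is the perceptron argument for covering linear classes
\citep{zhang}.

\begin{lemma}\label{le:perc}
Let $\|x(i)\|\le B$ for $i\in[n]$, $\|v\|\le B'$ and $\eta>0$. There is a sum
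$\hat v$ of at most $\eta^{-2}$ vectors of the form $\pm\eta(B'/B)x(i)$ such that
$\|\hat v\|\le2B'$ and $|\langle v-\hat v,x(i)\rangle|\le\eta BB'$ for all $i$.
If $\eta\ge1$, then $\hat v=0$.
\end{lemma}

\begin{proof}
Rescale so that $B=B'=1$, and start from $\hat v=0$. While some $i$ violates the
inequality, add $\pm\eta x(i)$, with the sign of $\langle v-\hat v,x(i)\rangle$.
Each step lowers $\|v-\hat v\|^2\le1$ by at least $\eta^2$.
\end{proof}

A \emph{field} $f$ assigns a vector $f(i)$ to every node. We put
$\|f\|_2=\max_i\|f(i)\|$ and $\|f\|_\infty=\max_{i,j}|f_j(i)|$, and $O(t)$ denotes
a field with $\|\cdot\|_2\lesssim t$. Products and scalar functions of fields are
taken entrywise. A weight matrix acts on each $f(i)$. A row-stochastic matrix
$\Pi$ acts by $(\Pi f)(i)=\sum_{i'}\Pi_{ii'}f(i')$. These two actions commute.

Objects below may depend on $\w\in\W$ unless they are called \emph{fixed}, and all
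bounds are uniform in $\w$. Objects called \emph{random} also depend on auxiliary
randomness, and expectations are taken for a given $\w$. An object is
\emph{simple} if all its values, over all $\w$ and all outcomes, lie in one set
whose cardinality has logarithm $\lesssim k$. A fixed function of few simple
objects is simple. Our goal is to approximate $z_L$ by a simple field.

\begin{definition}
A \emph{sketch with noise $b$} of a field $e$ is a simple random pair $(U,\xi)$,
consisting of a matrix and a field, such that for all $i$ and all unit vectors $v$,
\[
 \E\,U\xi(i)=e(i),\quad \Var\langle v,U\xi(i)\rangle\lesssim b^2,\quad
 \E\|U^\top v\|^2\lesssim1,\quad \E\|\xi(i)\|^2\lesssim1.
\]
A \emph{piece} is a field $e$ that has $\|e\|_2\lesssim a$ and a sketch with noise
$b$, for a fixed admissible pair $(a,b)$. A field is \emph{regular} if it equals
$\bar y+\sum_te_t+O(\Gamma)$, where $\bar y$ is simple, $\|\bar y\|_2\lesssim1$,
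and the $e_t$ are few pieces.
\end{definition}

A simple field $f$ with $\|f\|_2\lesssim1$ has the noiseless sketch $(I,f)$. A sum
of few fields with sketches of noise $b$ has such a sketch: take the sketches
independent, place the matrices side by side and stack the fields. If $V$ is a
fixed matrix with $\|V\|\lesssim1$ and $\Pi$ is fixed and stochastic, then
$(VU,\Pi\xi)$ is a sketch of $V\Pi e$ with the same noise, by Minkowski's
inequality. Hence such maps, and stacking few fields, preserve regularity.

We will twice use \emph{majority selection}. Suppose each of at most $nD$ events
holds with probability at least $3/4$ for one draw of a sketch. Take an odd number
of independent draws, just above $8\log(2nD)$. By Hoeffding's inequality, there is
an outcome in which every event holds for a majority of the draws. We select one
such outcome for each $\w$. The selected draws form a simple object.

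The next definition describes fields whose coordinates can be refined separately.
Let $\mathcal T=\{2^{-t}\tau_0:\ t=0,1,\dots,\lceil\log_2D\rceil\}$.

\begin{definition}\label{de:local}
A field $p$ is \emph{local} if there are fields $p^\tau$, $\tau\in\mathcal T$, with
$\|p^\tau\|_2\lesssim1$ and $\|p-p^\tau\|_\infty\lesssim\tau$, such that
$\bar p=p^{\tau_0}$ is simple and the following holds. For each $\tau\in\mathcal T$
there are a set $J_\tau$ of coordinates and a random diagonal matrix $G=G_\tau$
such that:
\begin{itemize}
\item[(i)] $p^{\tau'}_j=\bar p_j$ for all $j\notin J_\tau$ and all $\tau'\ge\tau$;
\item[(ii)] $\E G^2$ is the coordinate projection onto $J_\tau$, and
$\Var\sum_jG_{jj}^2c_j\le(\tau_0/\tau)^2\sum_jc_j^2$ for all real $c_j$;
\item[(iii)] $G$ and the fields $Gp^{\tau'}$, $\tau'\ge\tau$, are simple.
\end{itemize}
\end{definition}

Adding a simple field $f$ with $\|f\|_2\lesssim1$ to $p$ and to all $p^\tau$
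preserves locality.

\begin{lemma}\label{le:local}
Let $y$ have a sketch with noise $\tau_0$. Let $\Delta$ have at most $D$ rows and
$\|\Delta\|_F\lesssim1$. Then $\Delta y=p+O(\tau_0)$ with $p$ local.
\end{lemma}

\begin{proof}
Let $\Delta_j$ be row $j$, and let $\nu_j$ be the least integer power of two that
is at least $\max\{\|\Delta_j\|,D^{-1/2}\}$. Then $\sum_j\nu_j^2\lesssim1$, and the
$\nu_j$ take few values. By Markov's inequality there is a fixed $B\lesssim1$ such
that, for each $(i,j)$, with probability at least $3/4$,
\[
 \|\xi(i)\|\le B,\qquad\|U^\top\Delta_j\|\le B\nu_j,\qquad
 |\langle\Delta_j,U\xi(i)-y(i)\rangle|\le B\nu_j\tau_0.
\]
Choose draws $(U^c,\xi^c)$ by majority selection. Let $x^c(i)=\xi^c(i)$ if its norm
is at most $B$, and $x^c(i)=0$ otherwise. These fields are simple. Let
$v_j^c=(U^c)^\top\Delta_j$ if its norm is at most $B\nu_j$, and $v_j^c=0$ otherwise.
For $\eta\ge\tau_0$, apply Lemma~\ref{le:perc} to $x^c$ and $v_j^c$ with
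$B'=B\nu_j$, and let $p_j^{[\eta]}(i)$ be the median over $c$ of
$\langle\hat v_j^c,x^c(i)\rangle$. By the majority property,
\[
 |p_j^{[\eta]}(i)-\langle\Delta_j,y(i)\rangle|\lesssim\nu_j\eta,\qquad
 |p_j^{[\eta]}(i)|\lesssim\nu_j.
\]
Given the $x^c$, the function $p_j^{[\eta]}$ is described by $\lesssim\eta^{-2}$
bits if $\eta<1$, and it is zero if $\eta\ge1$. Define
\[
 p_j=p_j^{[\tau_0]},\qquad p_j^\tau=p_j^{[\max\{\tau_0,\tau/\nu_j\}]},\qquad
 J_\tau=\{j:\nu_j>\tau\}.
\]
Then $\Delta y=p+O(\tau_0)$, and the norm bounds and (i) in
Definition~\ref{de:local} hold.

For each $\nu>\tau$, the group $I_\nu=\{j:\nu_j=\nu\}$ has size
$\lesssim\nu^{-2}$. Independently for each nonempty group, choose a uniform subset
of size $n_\nu=\lceil(\tau/\tau_0)^2|I_\nu|\rceil$. Put $G_{jj}=\sqrt{|I_\nu|/n_\nu}$
on this subset, and $G_{jj}=0$ for all coordinates that are not chosen. The variance
formula for sampling without replacement gives (ii). To describe $G$ and all
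$Gp^{\tau'}$ with $\tau'\ge\tau$, we list the chosen coordinates, their weights and
their functions. For one group, the number of bits is
\[
 \lesssim\big(k\tau^2/\nu^2+1\big)\min\{k,\nu^2/\tau^2\}\le2k.
\]
This gives (iii). For $\tau=\tau_0$ all of $J_\tau$ is chosen, so $\bar p$ is simple.
\end{proof}

\begin{lemma}[Linear step]\label{le:lin}
Let $y$ be regular, let $V$ be fixed with $\|V\|\lesssim1$, and let $\Delta$ be as
in Lemma~\ref{le:local}. Then $(V+\Delta)y=p+s+O(\Gamma)$, where $p$ is local, $s$
has a sketch with noise $\tau_0$, and
\begin{equation}\label{eq:s}
 \|s\|_\infty\lesssim\tau_0,\qquad\|s\|_2\lesssim\zeta\theta^\alpha,\qquad
 \big\|\,|s|\,\omega(|s|)\big\|_2\lesssim\Gamma.
\end{equation}
\end{lemma}

\begin{proof}
Write $y=\bar y+\sum_te_t+O(\Gamma)$. By Lemma~\ref{le:local},
$\Delta(\bar y+\sum_te_t)=p'+O(\tau_0)$ with $p'$ local. Each $Ve_t$ is a piece,
with a pair $(a_t,b_t)$. Apply Chebyshev's inequality and majority selection to its
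sketch, and take entrywise medians. This gives a simple field whose entries are
within $b_t'$ of those of $Ve_t$, for a fixed $b_t'\lesssim b_t$. Apply
$x\mapsto\operatorname{sign}(x)(|x|-b_t')_+$ to these entries and call the result
$\bar e_t$. Each entry of $\bar e_t$ lies between $0$ and the corresponding entry of
$Ve_t$. Hence $\|\bar e_t\|_2\lesssim1$, and $s_t=Ve_t-\bar e_t$ satisfies
$\|s_t\|_2\lesssim a_t$ and $\|s_t\|_\infty\lesssim b_t$.

Put $p=p'+V\bar y+\sum_t\bar e_t$ and $s=\sum_ts_t$. Then $p$ is local, $s$ has a
sketch with noise $\tau_0$, and the first two bounds in \eqref{eq:s} hold. Since
there are few terms, $|s|\omega(|s|)\lesssim\sum_t|s_t|\omega(|s_t|)$ entrywise.
The norm of this sum is $\lesssim\sum_ta_t\omega(b_t)\lesssim\Gamma$.
\end{proof}

\begin{lemma}[Nonlinear step]\label{le:non}
Let $z=p+s+O(\Gamma)$ have at most $h$ coordinates, with $p$ and $s$ as in
Lemma~\ref{le:lin}. Let $\rho$ act at node $i$ through a fixed scalar function
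$\rho_i$ with $\rho_i(0)=\rho_i'(0)=0$ and
$|\rho_i'(t)-\rho_i'(t')|\lesssim\omega(|t-t'|)$. Then $\rho(z)$ is regular.
\end{lemma}

\begin{proof}
Since $\theta^\alpha\ge\mu_0\ge1/D$, there is $\tau_*\in\mathcal T$ with
$\tau_0\theta^\alpha/2\le\tau_*\le\tau_0\theta^\alpha$. Let
$\chi(t)=\rho'(t)\one[|t|\ge\tau_*]$, $d=\chi(\bar p)$ and $d'=\chi(p^{\tau_*})$.
We have $|\chi-\rho'|\lesssim\omega(\tau_*)$, and \eqref{eq:basic} gives
$|\chi(t)|\lesssim|t|\omega(\tau_*)/\tau_*\lesssim|t|/\tau_0$. Therefore
\begin{equation}\label{eq:d}
 \|d'-\rho'(p)\|_\infty\lesssim\theta^{\alpha+\alpha^2},\qquad
 \|d'-d\|_\infty\lesssim\theta^\alpha,\qquad \|d\|_2+\|d'\|_2\lesssim1/\tau_0.
\end{equation}
Since $|\rho'|\lesssim1$, Taylor's formula and \eqref{eq:s} give
$\rho(z)=\rho(p)+\rho'(p)s+O(\Gamma)$. Replacing $\rho'(p)$ by $d'$ costs
$O(\zeta\theta^{2\alpha+\alpha^2})=O(\Gamma)$. For the least $\tau\in\mathcal T$ we
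have $\|p-p^\tau\|_2\lesssim\sqrt D\,\tau\le\tau_0$. Telescoping gives
\begin{equation}\label{eq:dec}
 \rho(z)=\rho(\bar p)+\sum_{\tau\in\mathcal T,\,\tau<\tau_0}
 \big(\rho(p^\tau)-\rho(p^{2\tau})\big)+ds+(d'-d)s+O(\Gamma).
\end{equation}
The first term is simple and has norm $\lesssim1$. We split the next three into
few pieces.

For $\mu=\mu_0,2\mu_0,4\mu_0,\dots$, let $\one_\mu$ be the indicator field of
$\mu\le|\bar p|+\mu_0<2\mu$. These fields are simple, only few of them can be
nonzero, and they sum to one. We claim that
\begin{equation}\label{eq:grade}
 \|f\|_\infty\lesssim\tau_0\ \text{ and }\ \|f\|_2\lesssim1
 \quad\Longrightarrow\quad\|\one_\mu f\|_2\lesssim\tau_0/\mu.
\end{equation}
For $\mu=\mu_0$, this holds because $\min\{1,\sqrt h\,\tau_0\}=\tau_0/\mu_0$. For
larger $\mu$, the selected entries have $|\bar p|\ge\mu/2$, so there are
$\lesssim\mu^{-2}$ of them at each node. Below, $\tilde s=U\xi$ comes from the
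sketch of $s$. It is simple, and $\E\tilde s_j(i)^2\lesssim\tau_0^2$ by
\eqref{eq:s}.

\textbf{Part A.} Let $e=\one_\mu(\rho(p^\tau)-\rho(p^{2\tau}))$. On the support of
$\one_\mu$, both arguments have size $\lesssim\mu$, so $|\rho'|\lesssim\omega(\mu)$
between them. Thus $\|e\|_\infty\lesssim\omega(\mu)\tau$, and
$\|e\|_2\lesssim\omega(\mu)\tau_0/\mu$ by \eqref{eq:grade}. The pair
$(G_\tau,G_\tau e)$ is simple by (iii). By (i), $e$ vanishes outside $J_\tau$. So
(ii) shows that the pair is a sketch of $e$ with noise $\omega(\mu)\tau_0$.

\textbf{Part B.} Let $e=\one_\mu ds$. We have
$\|\one_\mu d\|_\infty\lesssim\omega(\mu)$, so
$\|e\|_2\lesssim\omega(\mu)\tau_0/\mu$ by \eqref{eq:grade}. The pair
$(I,\one_\mu d\tilde s)$ is a sketch with noise $\omega(\mu)\tau_0$. Its field has
second moment $\lesssim\|d\|_2^2\tau_0^2\lesssim1$ by \eqref{eq:d}.

\textbf{Part C.} Let $e=fs$ with $f=d'-d$. Then
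$\|e\|_2\lesssim\zeta\theta^{2\alpha}$, and $f$ vanishes outside $J_{\tau_*}$. Take
$G=G_{\tau_*}$ independent of $\tilde s$. The pair $(G,G(f\tilde s))$ is simple and
unbiased, and its field has second moment $\lesssim\|f\|_2^2\tau_0^2\lesssim1$.
Fix a node and a unit vector $v$. Conditioning on $\tilde s$ and using (ii),
\[
 \Var\langle v,G^2(f\tilde s)\rangle\le\Var\sum_jv_jf_j\tilde s_j
 +4\theta^{-2\alpha}\sum_jv_j^2f_j^2\,\E\tilde s_j^2\lesssim\tau_0^2.
\]
So the pair is a sketch with noise $\tau_0$.

By Lemma~\ref{le:adm}, the fields in all three parts are pieces.
\end{proof}

\subsection{Lemmas for the Lower Bound}

This part does not use the notation of the previous one. Let $d\ge1$ be an integer,
let $Q>4d$ be a power of two, and put $\F=\F_Q$ and $H=Q^d$. Let
$\chi(t)=(-1)^{\operatorname{Tr}t}$, where $\operatorname{Tr}:\F\to\F_2$ is the
trace. The Fourier transform $\hat b(\xi)=H^{-1/2}\sum_{z\in\F^d}\chi(\xi\cdot z)b(z)$
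is an orthogonal involution. Let $\mathcal E$ be the set of lines through the origin
of $\F^d$, with the origin removed. These $(H-1)/(Q-1)$ sets are disjoint.

\begin{lemma}\label{le:rm}
There is a set $\mathcal X\subseteq\F^d$ of size at least $H/(2^{d+1}d!)$ such that
every function $\mathcal X\to\{\pm1\}$ extends to a function $b:\F^d\to\{\pm1\}$ with
\begin{equation}\label{eq:rm}
 \max_\xi|\hat b(\xi)|\le Q,\qquad
 b(x)=\prod_{z\in E}b(x+z)\quad(x\in\F^d,\ E\in\mathcal E).
\end{equation}
\end{lemma}

\begin{proof}
Let $b=\chi\circ f$, where $f$ is a uniformly random polynomial of total degree at
most $Q-2$. Since $\sum_{t\in\F}t^j=0$ for $0\le j\le Q-2$, the values of $f$ on
any affine line sum to zero. This gives the product identity. By interpolation
with products of $Q-2$ affine functions, any $Q-1$ values of $f$ are independent
and uniform. Hence $\hat b(\xi)$ has the same $2d$-th moment as a normalized sum of
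independent signs, which is at most $(2d)^d$. The first condition in \eqref{eq:rm}
therefore fails with probability at most $H(2d)^d/Q^{2d}=(2d/Q)^d<1/2$.

The polynomials form a space of functions of dimension
$N_0=\binom{Q-2+d}{d}\ge H/(2^dd!)$. Choose $N_0$ points at which evaluation is a
bijection onto $\F^{N_0}$. The restriction of $b$ to these points is uniform, so
more than half of all sign patterns on them extend to functions satisfying
\eqref{eq:rm}. Since $\sum_{j<N_0/2}\binom{N_0}j\le2^{N_0-1}$, the Sauer--Shelah
lemma gives a shattered subset of size $\lceil N_0/2\rceil$.
\end{proof}

Let $\Theta=\{-(Q-1),-(Q-3),\dots,Q-1\}$. If $Q-1$ signs have sum $t\in\Theta$,
their product is $\operatorname{par}(t)=(-1)^{(Q-1-t)/2}$.

\begin{lemma}\label{le:par}
Let $q\in(1,2]$ and $\psi(t)=Q^q\sum_{j=0}^3(-1)^j\binom3j\big(t+\frac{1-j}Q\big)_+^q$.
There are $\lambda_\vartheta\in[-2,2]$ with
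$\sum_{\vartheta\in\Theta}\lambda_\vartheta\psi(t-\vartheta)=\operatorname{par}(t)$
for all $t\in\Theta$.
\end{lemma}

\begin{proof}
We have $\psi(0)=1$ and $\psi(t)=0$ for $t\le-2$. The third derivative of $t^q$ is
at most $1/2$ in absolute value on $[1,\infty)$, so
$|\psi(t)|\le Q^{q-3}/2\le1/(2Q)$ for $t\ge2$. The $Q\times Q$ matrix
$(\psi(t-\vartheta))_{t,\vartheta}$ is thus within $1/2$ of the identity in the
$\ell_\infty$ operator norm. Its inverse has norm at most $2$.
\end{proof}

\section{Proof of Main Results}

\subsection{Proof of Proposition~\ref{pr:cover}}

The vector with entries $\sqrt{(\deg_i+1)/(\deg_{\min}+1)}\in[1,\sqrt\kappa]$ is
fixed by the nonnegative matrix $\A$, and $\|\A\|\le1$. Hence
\begin{equation}\label{eq:g}
 0<g_l(i)\le\sqrt\kappa,\qquad\frac1n\sum_ig_l(i)^2\le1.
\end{equation}
The matrices $(\Pi_l)_{ii'}=\A_{ii'}g_{l-1}(i')/g_l(i)$ are fixed and stochastic.
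Let $\lambda=\sigma'(0)$ and $\rho_{l,i}(t)=\sigma(g_l(i)t)/g_l(i)-\lambda t$. By
\eqref{eq:g} and Assumption~\ref{as:act}, these functions satisfy the hypothesis of
Lemma~\ref{le:non}. Put $y_0(i)=\mathbf x_i$ and $y_l=\rho_l(z_l)$. The GCN
recursion becomes
\begin{equation}\label{eq:rec}
 z_1=\mathbf W_1\Pi_1y_0,\qquad z_l=\mathbf W_l\Pi_l(\lambda z_{l-1}+y_{l-1}).
\end{equation}
Unrolling it gives
\[
 z_l=\sum_{j=0}^{l-1}\lambda^{l-1-j}\,\mathbf W_l\cdots\mathbf W_{j+1}\;
 \Pi_l\cdots\Pi_{j+1}\,y_j.
\]
By telescoping, each product of weight matrices differs from its initial value by
a matrix of Frobenius norm $\lesssim1$. Thus $z_l=(V+\Delta)y$, where $V$ is fixed,
$\|V\|+\|\Delta\|_F\lesssim1$, and $y$ stacks the fields
$\Pi_l\cdots\Pi_{j+1}y_j$ for $j<l$.

The field $y_0$ is fixed, hence regular. If $y_0,\dots,y_{l-1}$ are regular and
$l<L$, then Lemmas~\ref{le:lin} and~\ref{le:non} show that $y_l$ is regular. A last
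use of Lemma~\ref{le:lin} gives $z_L=p+s+O(\Gamma)$. So
$\|z_L-\bar p\|_\infty\lesssim\tau_0+\Gamma\le2\Gamma$, and the values of the simple
field $\bar p$ form the cover.

Now let $L=2$. The field $y_0$ has no pieces and no error term, so
$z_1=p+O(\tau_0)$ with $s=0$. The error in \eqref{eq:dec} is then $O(\tau_0)$, and
so is the error in the last use of Lemma~\ref{le:lin}. The radius is therefore
$\lesssim\tau_0$. \qed

\subsection{Proof of Theorem~\ref{th:upper}}

Let $R_n$ be the average loss over all nodes and $\Phi=\sup_\W|R_m-R_n|$. Then
$\Gap=(n/u)\Phi\le2\Phi$. Define $\Phi'$ in the same way from independent uniform
nodes $i_1,\dots,i_m$. Hoeffding's comparison theorem states that the expectation
of a continuous convex function of a sum of vectors sampled without replacement is
at most its expectation under sampling with replacement \citep{hoeffding,gross}.
Thus $\E\Phi\le\E\Phi'$ and $\E e^{t\Phi}\le\E e^{t\Phi'}$ for $t\ge0$.

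Cross-entropy is $2$-Lipschitz in the maximum norm of the logits and equals
$\log|\mathcal Y|$ at zero. Put $f_\w(i)=(\ell(\w;i)-\log|\mathcal Y|)/g_L(i)$.
This is a $2$-Lipschitz function of $z_L(i)$ that vanishes at zero, so
$|f_\w|\lesssim1$ by \eqref{eq:rec}. By Proposition~\ref{pr:cover}, each $f_\w$ is
uniformly within $\Lambda^C\Gamma(k)$ of a function $f_\w^k$ from a fixed set of
size at most $\exp(\Lambda^Ck)$. Symmetrization with independent signs
$\varsigma_t$ gives
\[
 \E\Phi'\le2\,\E\sup_{\w}\Big|\frac1m\sum_{t=1}^m\varsigma_t\,g_L(i_t)f_\w(i_t)\Big|.
\]
Condition on the nodes and let $\bar g^2=\frac1m\sum_tg_L(i_t)^2$. Let $k$ range
over the powers of two from $1$ to $m$, with largest value $k_*$, and put
$f_\w^{1/2}=0$. Write
$f_\w=\sum_k(f_\w^k-f_\w^{k/2})+(f_\w-f_\w^{k_*})$.

Since $\beta\le1/2$, the function $\sqrt k\,\Gamma(k)$ is nondecreasing, and
$\Gamma(1)=1$. So the $k$-th difference is uniformly $\lesssim\Gamma(k)$. By
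Massart's finite class lemma, it contributes
$\lesssim\bar g\,\Gamma(k)\sqrt{k/m}\le\bar g\,\Gamma(m)$. The last term contributes
$\lesssim\bar g\,\Gamma(k_*)\le\sqrt2\,\bar g\,\Gamma(m)$. There are few terms, and
$\E\bar g\le1$ by \eqref{eq:g}. This proves (a).

Changing one $i_t$ changes $\Phi'$ by at most $B\lesssim\sqrt\kappa/m$. The bounded
differences inequality gives $\E e^{t\Phi'}\le\exp(t\E\Phi'+t^2mB^2/8)$, and
Chernoff's bound for $\Phi$ proves (b). The same argument with $k^{-1/2}$ in place
of $\Gamma(k)$ proves (c). \qed

\subsection{Proof of Corollary~\ref{co:sgd}}

The maps $t\mapsto\sigma(g_l(i)t)/g_l(i)$ are $1$-Lipschitz and vanish at zero.
Differentiating \eqref{eq:rec} therefore gives
$\|\nabla\ell(\w^{(t)};i)\|\le2\sqrt L\,c_Xc_W^{L-1}g_L(i)$. Each $j_t$ is
marginally uniform on $[n]$, so \eqref{eq:g} yields
\[
 \E\|\w^{(T+1)}-\w^{(1)}\|\le r_0:=2\sqrt L\,c_Xc_W^{L-1}(1+\log T).
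\]
Take $r=2r_0/\delta$. By Markov's inequality, each of the events
$\w^{(T+1)}\notin\W$ and $\Gap>2\E\,\Gap/\delta$ has probability at most
$\delta/2$. Theorem~\ref{th:upper}(a) completes the proof. \qed

\subsection{Proof of Theorem~\ref{th:lower} and Corollary~\ref{co:any}}
\label{sec:lowerproof}

Here $c>0$ denotes constants that depend only on $L$, $q$ and $\varepsilon$. Let
$M=h_m$ if $q\le\sqrt2$, and $M=\min\{\kappa,h_m\}$ otherwise. Replacing $\kappa$ by
$\min\{\kappa,M\}$ leaves $\Gamma(m)$ unchanged, so we assume $\kappa\le M$. Since
$2\alpha+\alpha^2=q^2-1$, in both cases
\begin{equation}\label{eq:M}
 \Gamma(m)=\sqrt{M/m}\,(\kappa/M)^{(q^2-1)/2}.
\end{equation}

\textbf{Part A. A graph that rescales the activation.}
A \emph{block} is a clique of $\kappa$ hubs, each joined to $\kappa$ leaves of its
own. Counting self-loops, hubs have degree $2\kappa$ and leaves have degree $2$, so
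the degree ratio is $\kappa$. Suppose a signal equals $\sqrt\kappa\,v$ on the hubs
and $v'$ on the leaves. Its image under $\A$ equals $\sqrt\kappa(v+v')/2$ on the
hubs and $(v+v')/2$ on the leaves. Give the hubs the feature $0$ and the leaves the
feature $2\mathbf x$. By induction, $\mathbf Z_l$ equals $\mathbf z_l$ on the leaves
and $\sqrt\kappa\,\mathbf z_l$ on the hubs, where
\begin{equation}\label{eq:mlp}
 \mathbf z_1=\mathbf W_1\mathbf x,\qquad \mathbf z_l=\mathbf W_l\phi(\mathbf z_{l-1}),
 \qquad\phi(t)=\tfrac12\big(\sigma_q(t)+\sigma_q(\sqrt\kappa\,t)/\sqrt\kappa\big).
\end{equation}
On $[0,1]$ we have $\phi'(t)\ge t/2$ and $t^2/4\le\phi(t)\le t$. Moreover,
\begin{equation}\label{eq:phi}
 \phi(t)=K\,t_+^q\quad\text{for }t\le\nu_1:=\frac1{3\sqrt M},\qquad
 K=\frac{1+\kappa^{(q-1)/2}}2.
\end{equation}

In Parts B--D we construct an initialization of \eqref{eq:mlp} with scalar output,
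dimensions at most $M$ and spectral norms at most $1$, together with $N$ unit
inputs. Every vector in $\{\pm\gamma\}^N$ will be the vector of outputs for some
weights at distance at most $1$ from the initialization, where
\begin{equation}\label{eq:goal}
 cM\le N\le M,\qquad
 cM^{-\varepsilon}(\kappa/M)^{(q^2-1)/2}\le\gamma\le\tfrac12\sqrt{N/M}.
\end{equation}
The upper bound on $\gamma$ can be arranged at the end by shrinking the last layer
and decreasing $c$.

Fix an integer $d\ge7/\varepsilon$. Suppose first that no power of two $Q>4d$
satisfies $10Q^d\le M$. Then $M$ is bounded by a constant, and we take $N=1$, width
one, input $1$, initial weights $1,\dots,1,0$, and final weight $\pm1$. This example
also works for $L=2$. Otherwise let $Q$ be the largest such power of two, so that
$cM\le H=Q^d\le M/10$. Take $\mathcal X$ from Lemma~\ref{le:rm} and
$N=|\mathcal X|$. Given signs on $\mathcal X$, let $b$ be an extension satisfying
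\eqref{eq:rm}.

\textbf{Part B. The first layer translates $b$.}
The input for $x\in\mathcal X$ has one constant coordinate $1/\sqrt2$ and the
coordinates $(2H)^{-1/2}\one[\chi(\xi\cdot x)\ne a]$, for $\xi\in\F^d$ and $a=\pm1$.
It has norm one. The first layer has a constant neuron with preactivation $1/2$,
and neurons $(\xi,a,a')\in\F^d\times\{\pm1\}^2$ with preactivations
\[
 \nu_1\big(a'\hat b(\xi)/Q\big)_+^{1/q}-\nu_1\one[\chi(\xi\cdot x)\ne a].
\]
The constant neuron and the second term are supplied by $\mathbf W_1^{(1)}$, which
has norm $\max\{1/\sqrt2,\,2\sqrt H\nu_1\}\le1$. The first term is supplied by
changing the column of the constant coordinate. This change has squared norm at most
$8H\nu_1^2\le1$. No other weight will depend on $b$.

By \eqref{eq:rm} and \eqref{eq:phi}, neuron $(\xi,a,a')$ outputs
$\phi(\nu_1)Q^{-1}(a'\hat b(\xi))_+\one[\chi(\xi\cdot x)=a]$. Summing over $a,a'$
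with coefficients $aa'$ gives $\phi(\nu_1)Q^{-1}\chi(\xi\cdot x)\hat b(\xi)$. The
Fourier transform of this vector is $z\mapsto\phi(\nu_1)Q^{-1}b(x+z)$. Now sum over
each $E\in\mathcal E$. Altogether, a fixed linear map of norm at most $2\sqrt Q$
sends the outputs of the first layer to
\[
 \phi(\nu_1)Q^{-1}(t_E)_{E\in\mathcal E},\qquad t_E=\sum_{z\in E}b(x+z).
\]
By \eqref{eq:rm}, $\operatorname{par}(t_E)=b(x)$ for every $E$.

\textbf{Part C. The second layer evaluates the parities.}
Put $\nu_2=\phi(\nu_1)/(40Q^2)$. The second layer has at most $8H$ neurons
$(E,\vartheta,j)\in\mathcal E\times\Theta\times\{0,1,2,3\}$ with preactivations
\[
 \nu_2\big(t_E-\vartheta+(1-j)/Q\big)\le2Q\nu_2\le\nu_1.
\]
Each $t_E$ is used $4Q$ times, so the terms $\nu_2t_E$ need a matrix of norm at most
$2\sqrt Q\sqrt{4Q}/(40Q)=1/10$. The offsets are read from the constant neuron, whose
output is $\phi(1/2)\ge1/16$. They need a column of norm at most
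$16\nu_2Q\sqrt{8H}\le2/5$. One more neuron reads the constant neuron with weight
$1/2$, and has a constant output $c_2\in[2^{-12},1/4]$. Thus $\|\mathbf W_2\|\le1$.

Let $\mathbf v$ have the entry $\lambda_\vartheta(-1)^j\binom3j/(40\sqrt H)$ at
$(E,\vartheta,j)$, and $0$ at the constant neuron. Then
$\|\mathbf v\|\le6\sqrt8/40\le1/2$. Lemma~\ref{le:par} and \eqref{eq:phi} give
\[
 \langle\mathbf v,\phi(\mathbf z_2)\rangle=\gamma_0\,b(x),\qquad
 \gamma_0=\frac{K\nu_2^qQ^{-q}}{40\sqrt H}\cdot\frac{H-1}{Q-1}.
\]
Since $\nu_2=K\nu_1^q/(40Q^2)$ and $Q^7\le M^{7/d}\le M^\varepsilon$,
\[
 \gamma_0\ge c\,Q^{-7}K^{1+q}M^{(1-q^2)/2}\ge cM^{-\varepsilon}(\kappa/M)^{(q^2-1)/2}.
\]
Also $\gamma_0\le\|\mathbf v\|\sqrt{8H}\,\nu_1\le1$. For $L=3$, take
$\mathbf W_3=\mathbf v^\top$.

\textbf{Part D. More layers.}
If $L>3$, give the third layer two neurons with preactivations
$c_2(1+\gamma_0b(x))/4$ and $c_2/2$. Its matrix has Frobenius norm at most $1$. Let
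$\mathbf W_4,\dots,\mathbf W_{L-1}$ be identity matrices. After $L-3$ applications
of $\phi$, the first neuron equals $B_\pm$ according as $b(x)=\pm1$, and the second
equals a constant $B\ge B_+$. The bounds on $\phi$ and $\phi'$ give
$B_+-B_-\ge c\gamma_0$. The last layer $\frac12\big(1,-(B_++B_-)/(2B)\big)$ has norm
at most $1$ and outputs $b(x)(B_+-B_-)/4$. This establishes \eqref{eq:goal}.

\textbf{Part E. The generalization gap.}
Let the graph consist of $m$ disjoint blocks for each of the $N$ inputs. Then
$n=mN\kappa(\kappa+1)\in[2m,2m^4]$. Let $V_x$ be the set of nodes that belong to
input $x$. Put $a_i=\sqrt\kappa$ at hubs and $a_i=1$ at leaves. Add a second logit
equal to zero. With first logit $t$ and label $y=\pm1$, the loss is
$\Psi(t)-yt/2$, where $\Psi(t)=\log(2\cosh(t/2))$ is even.

Draw the labels $y_i$ independently and uniformly. Given $S$ and its labels, choose
$\w^*\in\W$ whose output on input $x$ is $\gamma$ times the sign of
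$Y_x=\sum_{i\in S\cap V_x}a_iy_i$, with ties broken as $+1$. The test labels are
independent of this choice. The averages of $\Psi(\gamma a_i)$ over the training and
test sets have the same expectation $\bar\Psi=\frac1n\sum_i\Psi(\gamma a_i)$. Hence
\[
 \E R_u(\w^*)=\bar\Psi,\qquad\E R_m(\w^*)=\bar\Psi-\frac\gamma{2m}\sum_x\E|Y_x|.
\]
The hypergeometric variable $m_x=|S\cap V_x|$ has mean $m/N\ge1$ and second moment
at most $2(m/N)^2$. Khintchine's inequality
$\E|\sum_ic_iy_i|\ge(\sum_ic_i^2/2)^{1/2}$ \citep{szarek} and H\"older's inequality
give
\[
 \E|Y_x|\ge\frac{\E\sqrt{m_x}}{\sqrt2}
 \ge\frac{(\E m_x)^{3/2}}{(2\,\E m_x^2)^{1/2}}\ge\frac12\sqrt{\frac mN}.
\]
By \eqref{eq:M} and \eqref{eq:goal},
\[
 \E[R_u(\w^*)-R_m(\w^*)]\ge\frac\gamma4\sqrt{\frac Nm}\ge c\,h_m^{-\varepsilon}\Gamma(m).
\]
For some fixed labeling, $\E\,\Gap$ is at least this average. This proves
Theorem~\ref{th:lower}.

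In Corollary~\ref{co:any} we have $M=m$. Since $\Psi(t)\le\log2+t^2/8$,
$\frac1n\sum_ia_i^2\le2$ and $\gamma\le\frac12\sqrt{N/m}$,
\[
 \E\min_\W R_m\le\log2+\frac{\gamma^2}4-\frac\gamma4\sqrt{\frac Nm}
 \le\log2-\frac\gamma8\sqrt{\frac Nm}.
\]
Given $S$, the test labels are uniform and independent of $\hat\w$, so
$\E R_u(\hat\w)\ge\log2$. Subtracting and fixing a labeling proves the corollary.
\qed

\end{document}
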